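# Higher Moments of Expansions in Multidimensional Teugels Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square integrable functional $F$ of a Lévy process with an exponential moment is the $L^2$ limit of the partial sums $F_N$ of its Teugels series. We ask whether $F_N$ converges in $L^q$ for $q>2$. Suppose that the Lévy measure has tails of logarithmic order $-\tau$ on a solid convex cone, with $\tau$ homogeneous of degree $\alpha\ge1$. Then $\|F_N\|_q$ grows exponentially along a subsequence, unless the jump integrand of $F$ is entire. If $\alpha=1$ and the cone is $\mathbb R^n$, the series of $g(X_T)$, for bounded continuous $g$, converges in some $L^q$ with $q>2$ exactly when $g$ is band-limited. If $\tau$ is also even, the critical exponent is $\pi/\arctan(\sinh \pi R)$, where $R$ is the bandwidth of $g$. In dimension one, some series diverges whenever the Lévy measure has unbounded support and a nonzero absolutely continuous part. The last hypothesis cannot be replaced by the absence of atoms.

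**Keywords:** Lévy processes; Teugels martingales; mean convergence; orthogonal polynomials; stochastic optimal control.

**MSC:** 60G51, 60G44, 42C10, 41A10, 93E20.

## 1. Introduction

Teugels martingales are a standard way of writing stochastic systems driven by a general Lévy process. Nualart and Schoutens [20] obtained them by orthogonalizing the power jump processes and proved the predictable representation property. They applied it to backward equations in [21], and Corcuera, Nualart and Schoutens [5] used it to complete a Lévy market with power-jump assets. Lin [11] extended the construction to several dimensions. For control problems driven by these martingales we refer to Meng and Tang [16], Lin [12], and Lin, Meng and Tang [13].

The state equation of [12] contains a series
$$\sum_{d=1}^\infty\sum_{|\mathbf p|=d}\gamma^{\mathbf p}\,dH^{\mathbf p},$$
summed by total degree, and its variational estimates involve fourth and eighth moments. The representation theorem, however, gives convergence only in mean square. It is natural to ask for which functionals such a series converges in $L^q$ with $q>2$. The same question arises when the system is truncated, or when a claim is hedged with finitely many power-jump assets. To our knowledge it has not been studied.

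The closest work concerns orthogonal polynomials in one variable. Pollard [24] showed that Hermite and Laguerre series converge in the mean for all functions only if $q=2$. Askey and Wainger [1] and Muckenhoupt [18] recovered other exponents by changing the weight in the norm, which is not possible for moments. The $L^q$ norms of Hermite polynomials were found by Larsson-Cohn [9]. The link between coefficient decay and analyticity is classical (Hille [7], Mhaskar [17]). Necessary conditions on a bounded interval are due to Newman and Rudin [19] and to Máté, Nevai and Totik [15]. Obermaier and Szwarc [22] found discrete measures of bounded support with uniformly bounded partial sums. Bizeul and Klartag [2] studied $L^2$ approximation for the weight $e^{-|x|}$ through the conformal map of a strip onto a disc, and we use the same map.

Our results go beyond these in three respects.

First, Theorem 4.1 holds in every dimension, with any Brownian part, and needs only the logarithmic tail estimates of Assumption 3.1. It shows that $\|F_N\|_q$ grows exponentially along a subsequence for *every* $F$ whose jump integrand is not entire. As a consequence, truncation can send the value of a control problem to infinity.

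Secondly, for exponential tails on all of $\mathbb R^n$, Theorem 4.2 characterizes the bounded continuous payoffs $g(X_T)$ whose series converge in some $L^q$, $q>2$. When the tails are symmetric, it gives the exact critical exponent.

Finally, in dimension one we remove all regularity of the tails. Pollard's negative theorem extends to every measure with finite moments, unbounded support and a nonzero absolutely continuous part. It fails for a certain singular continuous measure.

Section 2 recalls the Teugels series. Section 3 contains the tail assumption and three polynomial inequalities. The main theorems are proved in Section 4, and Section 5 treats general measures on the line. Section 6 concludes.

## 2. Series of multidimensional Teugels martingales

Let $X$ be an $\mathbb R^n$-valued Lévy process on $[0,T]$, with its completed natural filtration. Let $\nu$ be its Lévy measure, $\tilde J$ its compensated jump measure, and $X^c$ its Brownian part, with covariance $\Sigma$. We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$. The following holds throughout.

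**Assumption 2.1.** $\int_{|x|>1}e^{\varepsilon|x|}\nu(dx)<\infty$ for some $\varepsilon>0$.

Let $\mathcal H$ be the Hilbert space of pairs $\phi=(f,z)\in L^2(\nu)\times\mathbb R^n$, modulo null vectors. Set
$$\|\phi\|^2=\int f^2d\nu+z\cdot\Sigma z,\qquad \|\phi\|_{q,\nu}=\|f\|_{L^q(\nu)} .$$
A $C^1$ function $G$ with $G(0)=0$ is identified with $(G,\nabla G(0))$. Every $F\in L^2(\mathcal F_T)$ has the form
$$F=\mathbb EF+I(\phi),\qquad I(\phi)=\int_0^T\!\!\int f_t(x)\tilde J(dt,dx)+\int_0^Tz_t\cdot dX^c_t ,$$
with $\phi$ predictable and $\operatorname{Var}F=\mathbb E\int_0^T\|\phi_t\|^2dt$. We call $f_t$ the *jump integrand* of $F$.

Let $\Pi_N$ be the space of real polynomials of degree at most $N$ that vanish at $0$. Let $S_N$ be the orthogonal projection of $\mathcal H$ onto $\Pi_N$, and put $Q_N=S_N-S_{N-1}$. The monomial $x^{\mathbf p}$ is the integrand of the compensated power jump process of index $\mathbf p$, which for $|\mathbf p|=1$ is a centred coordinate of $X$. Gram–Schmidt orthogonalization in graded order produces the Teugels martingales $H^{\mathbf p}$. The partial sums of the Teugels series of $F$ are therefore
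$$F_N=\mathbb EF+\sum_{d=1}^N\sum_{|\mathbf p|=d}\int_0^T\Phi^{\mathbf p}\,dH^{\mathbf p}=\mathbb EF+I(S_N\phi).$$
By [20] and [11], $F_N\to F$ in $L^2$. Equivalently, $S_N\to\mathrm{Id}$ strongly on $\mathcal H$.

We use the Burkholder–Rosenthal inequality in the following form (see [6]).

**Lemma 2.1.** *For $q\ge2$, with constants depending only on $q$,*
$$\mathbb E|I(\phi)|^q\asymp \mathbb E\Big(\int_0^T\|\phi_t\|^2dt\Big)^{q/2}+\mathbb E\int_0^T\|\phi_t\|_{q,\nu}^q\,dt .$$

For a bounded function $g$, let $\operatorname{spec}g$ be the support of the distribution $\hat g$. We call $g$ *band-limited* if $\operatorname{spec}g$ is compact. The Paley–Wiener–Schwartz and Phragmén–Lindelöf theorems ([8, Theorem 7.3.1], [3, Chapter 6]) give three facts.

- A bounded $g$ is band-limited if and only if it agrees a.e. with an entire function of exponential type.
- That entire function satisfies
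$$|g(x+iy)|\le\|g\|_\infty\exp\sup_{\theta\in\operatorname{spec}g}|\theta\cdot y| .\tag{2.1}$$
- In one variable, exponential type at most $A$ implies $\operatorname{spec}g\subset[-A,A]$.

**Lemma 2.2.** *Let $g$ be bounded and Borel, and put $u_t(y)=\mathbb Eg(y+X_{T-t})$. Then $\operatorname{spec}u_t=\operatorname{spec}g$, and the jump integrand of $g(X_T)$ is $u_t(X_{t-}+\cdot)-u_t(X_{t-})$. If $g\in C_b^\infty$, then also $z_t=\nabla u_t(X_{t-})$.*

*Proof.* The transform $\hat u_t$ is $\hat g$ times a characteristic function that is smooth and has no zeros. This gives the first claim. For $g\in C_b^\infty$ the integrand comes from Itô's formula. The formula for the jump integrand is preserved under bounded pointwise limits, so it extends to bounded Borel $g$. $\square$

## 3. Notation and preliminary lemmas

In Sections 3 and 4 we make the following assumption, which implies Assumption 2.1.

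**Assumption 3.1.** The measure $\nu$ is carried by a closed convex cone $\Gamma\supset[0,\infty)^n$. There is a continuous function $\tau$, positive off the origin and positively homogeneous of degree $\alpha\ge1$, such that
$$\int_{|x|>1}e^{a\tau}d\nu<\infty\quad\text{for all }a<1,\qquad \nu(dx)\ge c_ae^{-a\tau(x)}dx\ \text{ on }\Gamma\quad\text{for all }a>1,$$
with constants $c_a>0$.

Any closed convex cone with nonempty interior contains the orthant after a linear change of coordinates. The assumption holds if $\nu$ has a density that is bounded below on bounded subsets of $\Gamma$ and equals $\exp(-(1+o(1))\tau)$ at infinity. With $\alpha=1$ this covers the gamma, CGMY, Meixner and Kou processes, and the nondegenerate multivariate variance gamma and normal inverse Gaussian processes with an exponential moment. Nondegenerate Gaussian jumps give $\alpha=2$.

For a polynomial $P$ and $a>0$, put
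$$|P|_a=\sup_{x\in\Gamma}|P(x)|e^{-a\tau(x)} .$$
Constants $C,c$ never depend on the degree $N\ge1$ or on $P$.

**Lemma 3.1.** *Let $r\ge2$ and $0<b<1/r<a$. For $P\in\Pi_N$,*
$$|P|_a\le CN^n\|P\|_{r,\nu},\qquad \|P\|+\|P\|_{r,\nu}\le CN^2|P|_b .$$

*Proof.* For $x\in\Gamma$, the cube $D=x+[0,1]^n$ lies in $\Gamma$. Expansion in products of Legendre polynomials gives
$$|P(x)|\le(N+1)^n\|P\|_{L^2(D,dy)}\le (N+1)^n\|P\|_{L^r(D,dy)} .$$
Fix $a'\in(1,ra)$. By homogeneity and continuity, $a'\tau(y)\le ra\,\tau(x)+C$ on $D$. Hence $dy\le Ce^{ra\tau(x)}\nu(dy)$ on $D$, and the first inequality follows.

Markov's inequality on the segments $x+[0,1]e_j$ gives $|\nabla P(x)|\le CN^2|P|_b$ for $x\in\Gamma$ with $|x|\le1$. Since $P(0)=0$, we get $|P(x)|\le CN^2|P|_b|x|$ there. For $|x|>1$ use $|P|\le|P|_be^{b\tau}$ and $2b\le rb<1$. $\square$

**Lemma 3.2.** *Given $a>0$, there is $C$ such that for all $\eta>0$, $P\in\Pi_N$ and $\zeta\in\mathbb C^n$,*
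$$|P(\zeta)|\le|P|_a\exp\big(C\eta N+C\eta^{-2\alpha}|\zeta|^\alpha\big).$$

*Proof.* Let $L=(\eta N)^{1/\alpha}$. On $[0,L]^n$ we have $|P|\le|P|_ae^{C\eta N}$. By Bernstein's growth inequality, a polynomial of degree $N$ in one variable that is bounded by $1$ on $[0,L]$ is bounded by $\exp(2N\sqrt{|\zeta|/L})$ at $\zeta\in\mathbb C$. Apply this in each variable, and note that
$$N\sqrt{|\zeta|/L}=(\eta N)^{1-\frac1{2\alpha}}\big(\eta^{-2\alpha}|\zeta|^\alpha\big)^{\frac1{2\alpha}}\le\eta N+\eta^{-2\alpha}|\zeta|^\alpha .\qquad\square$$

For a polynomial $p$ in one variable, let $\mathcal Bp(s)=\sum_kp^{(k)}(0)s^{-k-1}$ be its Borel transform. The function $w_a(s)=\tan(\pi s/4a)$ maps the strip $|\operatorname{Re}s|<a$ conformally onto the unit disc. For $0<\rho<1$, the residue theorem gives
$$p(\zeta)=\frac1{2\pi i}\oint_{|w_a|=\rho}\mathcal Bp(s)\,e^{s\zeta}ds .\tag{3.1}$$
On this contour,
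$$|\operatorname{Re}s|\le\frac{4a}\pi\arctan\rho,\qquad|s|\le\frac{4a}\pi\operatorname{artanh}\rho .\tag{3.2}$$

**Lemma 3.3.** *Let $\deg p\le N$, let $|p(r)|\le e^{a_0|r|}$ on $\mathbb R$, and let $a>a_0>0$. Then*
$$|\mathcal Bp(s)|\le\frac1{a-a_0}\quad(|\operatorname{Re}s|\ge a),\qquad |w_a(s)^{N+1}\mathcal Bp(s)|\le\frac1{a-a_0}\quad(|\operatorname{Re}s|\le a).$$
*Moreover, for $0<b<a$ and real $r$,*
$$|p(r)|\le C_{a_0,a,b}\cot^N(\pi b/4a)\,e^{b|r|}.$$

*Proof.* The transform $\mathcal Bp(s)$ equals $\int_0^\infty p(r)e^{-sr}dr$ for $\operatorname{Re}s\ge a$, and $-\int_{-\infty}^0p(r)e^{-sr}dr$ for $\operatorname{Re}s\le-a$. This gives the first bound. The function $w_a^{N+1}\mathcal Bp$ is holomorphic on the closed strip and tends to $0$ at infinity. The maximum principle gives the second bound. For the third, use (3.1) and (3.2) with $\rho=\tan(\pi b/4a)$. $\square$

## 4. Exponential divergence and the critical exponent

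**Theorem 4.1.** *Let Assumption 3.1 hold, and let $F\in L^2(\mathcal F_T)$.*

*1) If $q>2$ and $1<\lambda<(q/2)^{1/\alpha}$, there is $c>0$, independent of $F$ and $N$, such that*
$$\|F_N\|_q\ge c\,\lambda^N\|F_N-F_{N-1}\|_2 .\tag{4.1}$$

*2) At least one of the following holds.*

- *(a) For a.e. $(t,\omega)$, the jump integrand $f_t$ agrees $\nu$-a.e. with an entire function on $\mathbb C^n$ bounded by $C_{t,\omega}e^{A|\zeta|^\alpha}$, where $A$ is a constant.*
- *(b) $\limsup_N\|F_N\|_q^{1/N}\ge(q/2)^{1/\alpha}$ for every $q>2$.*

*3) If $n\ge2$, $\Sigma=0$ and $\nu(dx)=e^{-|x|^\alpha}dx$, then (4.1) fails for every $\lambda>(q/2)^{1/\alpha}$.*

**Proof.** *Step 1. Dilation.* Take $\lambda<\lambda_1<(q/2)^{1/\alpha}$, and choose $b<1/2$ with $a:=b\lambda_1^{-\alpha}>1/q$. For $P\in\Pi_N$, put $\tilde P(x)=P(\lambda_1x)$. Then $\tilde P-\lambda_1^NP\in\Pi_{N-1}$ and $|\tilde P|_b=|P|_a$. By Lemma 3.1,
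$$\lambda_1^N\|Q_NP\|=\|Q_N\tilde P\|\le\|\tilde P\|\le CN^2|P|_a\le CN^{n+2}\|P\|_{q,\nu}.$$
Apply this to $P=S_N\phi_t$. Hölder's inequality and Lemma 2.1 give
$$\lambda^{qN}\|F_N-F_{N-1}\|_2^q\le C\,\mathbb E\int_0^T\|S_N\phi_t\|^q_{q,\nu}dt\le C\|F_N-\mathbb EF\|_q^q .$$
Since $\mathbb EF=\mathbb EF_N$, this proves 1).

*Step 2. The alternative.* If $\limsup\|F_N-F_{N-1}\|_2^{1/N}=1$, then (b) follows from (4.1). Otherwise there is $\kappa<1$ with
$$\sum_N\kappa^{-2N}\,\mathbb E\int_0^T\|Q_N\phi_t\|^2dt<\infty .$$
Hence $\|Q_N\phi_t\|\le C_{t,\omega}\kappa^N$ a.e. Use Lemma 3.1 with $r=2$, and Lemma 3.2 with $C\eta<\log(1/\kappa)$. They show that $\sum_NQ_N\phi_t$ converges locally uniformly on $\mathbb C^n$ to a function with the bound in (a). The same series converges to $f_t$ in $L^2(\nu)$.

*Step 3. Sharpness.* The polynomial $P=\operatorname{Re}(x_1+ix_2)^N$ is orthogonal to $\Pi_{N-1}$, by rotation invariance. So $F=I(P)$ has $F_N=F$ and $F_{N-1}=0$. Polar coordinates and Stirling's formula give $(\|P\|_{q,\nu}/\|P\|)^{1/N}\to(q/2)^{1/\alpha}$. Lemma 2.1 now gives 3). $\square$

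We apply this to a scalar control system of the type studied in [12]. Let $f\neq0$ in $L^2(\nu)$ be bounded, with compact support in $\Gamma\setminus\{0\}$. Let $\gamma^{\mathbf p}$ be the Teugels coefficients of $(f,0)$, and put
$$Z=\sum_{\mathbf p}\gamma^{\mathbf p}H^{\mathbf p},\qquad Z^N=\sum_{|\mathbf p|\le N}\gamma^{\mathbf p}H^{\mathbf p}.$$
Thus $Z$ is a compensated compound Poisson process with bounded jumps. Consider
$$dx(t)=b(x(t),v(t))dt+\sigma(x(t-),v(t))dZ(t),\qquad x(0)=x_0,$$
with predictable controls $v$. Assume that $b$ and $\sigma$ are bounded, measurable and uniformly Lipschitz in $x$, and that $\sigma\ge\sigma_0>0$. Let $V=\inf_v\mathbb E|x(T)|^q$, and let $V_N$ be the same value with $Z^N$ in place of $Z$.

**Corollary 4.1.** *Under Assumption 3.1, for every $q>2$ we have $V<\infty$ but $\limsup_NV_N^{1/N}\ge(q/2)^{q/\alpha}$.*

*Proof.* Lemma 2.1 gives $V<\infty$. An entire function equal to $f$ $\nu$-a.e. would vanish on an open subset of $\mathbb R^n$, hence everywhere. So Step 2 above shows that $\limsup\|Q_N(f,0)\|^{1/N}=1$.

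For any control in the truncated system, $M=\int_0^T\sigma\,dZ^N$ satisfies $M_N=M$ and
$$\|M-M_{N-1}\|_2\ge\sigma_0\sqrt T\,\|Q_N(f,0)\|.$$
Also $\|x(T)\|_q\ge\|M\|_q-C$. Now apply (4.1). $\square$

For $\alpha=1$, define the *bandwidth* of a bounded function $g$ by
$$R=\sup\{|\theta\cdot x|:\ \theta\in\operatorname{spec}g,\ \tau(x)\le1\}\in[0,\infty],$$
with $R=0$ if $g=0$. Our main result is the following.

**Theorem 4.2.** *Let Assumption 3.1 hold with $\Gamma=\mathbb R^n$ and $\alpha=1$. Let $g$ be bounded and continuous, and let $F=g(X_T)$.*

*1) If $R=\infty$, then $\limsup_N\|F_N\|_q^{1/N}\ge q/2$ for every $q>2$. This part also holds for bounded Borel $g$.*

*2) If $R<\infty$, then $F_N\to F$ in $L^q$ for some $q>2$.*

*3) If $R<\infty$ and $\tau(-x)=\tau(x)$, then for every $q>2$,*
$$\limsup_{N\to\infty}\|F_N-F_{N-1}\|_q^{1/N}=\tanh\frac{\pi R}2\,\cot\frac\pi{2q}.\tag{4.2}$$
*Consequently $F_N\to F$ in $L^q$ for $2\le q<q^*$, and $\sup_N\|F_N\|_q=\infty$ for $q>q^*$, where*
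$$q^*=\frac{\pi}{\arctan(\sinh\pi R)} .$$

**Proof.** *Step 1. Unbounded spectrum.* Suppose that alternative (a) of Theorem 4.1 holds. By Lemma 2.2, some translate of some $u_t$ agrees a.e. with an entire function of exponential type. As $u_t$ is bounded, $\operatorname{spec}g=\operatorname{spec}u_t$ is compact. This proves 1).

If $R=0$, then $g$ is constant and everything is trivial, with $q^*=\infty$. From now on let $0<R<\infty$, so that $g\in C_b^\infty$, and put $\kappa=\tanh(\pi R/2)$. Write
$$\phi^{t,y}=u_t(y+\cdot)-u_t(y).$$
By Lemma 2.2, $\phi_t=\phi^{t,X_{t-}}$.

*Step 2. The rate in $\mathcal H$.* Let $G=u_t(y+\cdot)$ and $\Psi(w)=\frac2{\pi R}\operatorname{artanh}w$. Then $\Psi(0)=0$, $\Psi(\kappa)=1$, and $R|\operatorname{Im}\Psi|<1/2$ on the unit disc. Expand in powers of $w$:
$$G(\Psi(w)x)-G(0)=\sum_{k\ge1}w^kP_k(x),\qquad P_k\in\Pi_k .$$
Fix $\rho\in(\kappa,1)$. By (2.1) there is $b<1/2$ such that
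$$|G(\Psi(w)x)|\le\|g\|_\infty e^{b\tau(x)}\qquad(|w|=\rho,\ x\in\mathbb R^n).$$
Cauchy's estimate gives $|P_k|_b\le2\|g\|_\infty\rho^{-k}$, and Lemma 3.1 gives $\|P_k\|\le Ck^2\rho^{-k}$.

Hence $\sum_k\kappa^kP_k$ converges in $\mathcal H$. It also converges locally uniformly on $\mathbb C^n$, so its sum is $\phi^{t,y}$. Since $Q_NP_k=0$ for $k<N$, we obtain $\|Q_N\phi^{t,y}\|\le CN^2(\kappa/\rho)^N$. As $\rho$ can be taken close to $1$, for every $\varepsilon>0$ we have
$$\sup_{t,y}\|Q_N\phi^{t,y}\|\le C_\varepsilon(\kappa+\varepsilon)^N .\tag{4.3}$$

*Step 3. Upper bounds in $L^q$.* By Lemma 2.1,
$$\|F_N-F_{N-1}\|_q\le C\sup_{t,y}\big(\|Q_N\phi^{t,y}\|+\|Q_N\phi^{t,y}\|_{q,\nu}\big).\tag{4.4}$$
Lemma 3.2 with large $\eta$ gives $|P|_{1/5}\le e^{CN}|P|_1$. By Lemma 3.1, there is then $B>1$ with $\|P\|_{4,\nu}\le B^N\|P\|$ on $\Pi_N$. Hölder's inequality gives
$$\|P\|_{q,\nu}\le B^{(2-4/q)N}\|P\|\qquad(2\le q\le4).$$
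For $q$ close to $2$, (4.3) therefore makes (4.4) summable. This proves 2).

Now let $\tau$ be even. If $\tau(\xi)=1$, then $\tau(r\xi)=|r|$ for all real $r$. Applying Lemma 3.3 on each such line gives
$$|P|_b\le C\cot^N(\pi b/4a)\,|P|_{a_0}\qquad(0<b<1/q,\ \ 1/2<a_0<a).$$
Take $b$ close to $1/q$ and $a$ close to $1/2$. Lemma 3.1 yields
$$\|P\|+\|P\|_{q,\nu}\le C_\varepsilon\big(\cot(\pi/2q)+\varepsilon\big)^N\|P\| .$$
Together with (4.3) and (4.4), this proves the inequality $\le$ in (4.2).

*Step 4. Two estimates on a line.* The lower bound is an overconvergence argument in the manner of Walsh [25]. Suppose that
$$\limsup_N\|F_N-F_{N-1}\|_q^{1/N}<\Lambda<\kappa\cot(\pi/2q).$$
By Lemma 2.1, there is $t\in(0,T)$ such that $\|Q_N\phi_t\|_{q,\nu}=O(\Lambda^N)$ almost surely.

The process $X$ is the sum of a compound Poisson process with an everywhere positive jump density and an independent Lévy process. So the law of $X_{t-}$ charges every set of positive Lebesgue measure. Hence, for Lebesgue-a.e. $y$,
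$$\|Q_N\phi^{t,y}\|_{q,\nu}=O(\Lambda^N).\tag{4.5}$$
Fix such a $y$, and fix $\xi$ with $\tau(\xi)=1$. Put
$$p_N(r)=(Q_N\phi^{t,y})(r\xi),\qquad w(s)=\tan(\pi s/2),\qquad h_N=w^{N+1}\mathcal Bp_N .$$

By (4.3) and Lemma 3.1, $|p_N(r)|\le C(\kappa+\varepsilon)^Ne^{a_0|r|}$ for all $\varepsilon>0$ and $a_0>1/2$. Apply the second bound of Lemma 3.3 and let $a\downarrow1/2$. Since $w/w_a\to1$ locally uniformly,
$$\limsup_N\ \sup_K|h_N|^{1/N}\le\kappa\quad\text{for every compact }K\subset\{|\operatorname{Re}s|<1/2\}.\tag{4.6}$$

By (4.5) and Lemma 3.1, we also have $|p_N(r)|\le CN^n\Lambda^Ne^{a_0|r|}$ for all $a_0>1/q$. Since $\Lambda\,w(1/q)<\kappa$, there is a closed disc $K_1\subset\{1/q<\operatorname{Re}s<1/2\}$ with
$$\kappa_1:=\Lambda\max_{K_1}|w|<\kappa .$$
The first bound of Lemma 3.3 gives
$$\limsup_N\ \sup_{K_1}|h_N|^{1/N}\le\kappa_1.\tag{4.7}$$

*Step 5. The contradiction.* Let $K_2$ be the compact subset $\{|w|\le\kappa\}$ of the strip. Choose a domain $D$, relatively compact in the strip, that contains $K_1\cup K_2$. By the two-constants theorem there is $\beta\in(0,1)$ such that every bounded holomorphic $h$ on $D$ satisfies
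$$\sup_{K_2}|h|\le\Big(\sup_{K_1}|h|\Big)^\beta\Big(\sup_D|h|\Big)^{1-\beta}.$$
Choose $\rho$ with $\kappa_1^\beta\kappa^{1-\beta}<\rho<\kappa$. This choice does not depend on $y$ or $\xi$.

By (4.6) and (4.7), the series $\sum_N\mathcal Bp_N$ converges uniformly on the contour $|w|=\rho$. By (3.1) and (3.2), $\sum_Np_N$ is an entire function of exponential type at most
$$R'=\frac2\pi\operatorname{artanh}\rho<R .$$
By (4.3) and Lemma 3.1, $\sum_NQ_N\phi^{t,y}$ converges locally uniformly on $\mathbb R^n$. Its sum is the continuous function $\phi^{t,y}$. Therefore the bounded function $r\mapsto u_t(y+r\xi)$ has its spectrum in $[-R',R']$, for a.e. $y$.

Let $\chi\in C_c^\infty(\mathbb R\setminus[-R',R'])$. Then $\int u_t(y+r\xi)\hat\chi(r)\,dr=0$ for a.e. $y$. Taking the Fourier transform in $y$ gives $\chi(\theta\cdot\xi)\hat u_t=0$. Thus $|\theta\cdot\xi|\le R'$ on $\operatorname{spec}u_t=\operatorname{spec}g$. As $\xi$ was arbitrary, $R\le R'$. This contradiction proves (4.2).

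Finally, $2\arctan\tanh(x/2)=\arctan\sinh x$. So the right side of (4.2) is less than $1$ for $q<q^*$ and greater than $1$ for $q>q^*$. The proof is complete. $\square$

For example, take $n=1$ and $\tau(x)=|x|$. The series of the put $(K-e^{X_T})^+$, $K>0$, is unbounded in every $L^q$ with $q>2$. The series of $\cos(\theta X_T)$ converges in $L^4$ if $|\theta|<\pi^{-1}\log(1+\sqrt2)\approx0.28$, and is unbounded in $L^4$ if $|\theta|$ exceeds this number.

## 5. General Lévy measures on the line

We now take $n=1$ and drop Assumption 3.1.

**Lemma 5.1.** *Let $\mu$ be a finite measure on $\mathbb R$ with finite moments, unbounded support and orthonormal polynomials $p_k$. Let $B$ be a Borel set charged by the absolutely continuous part of $\mu$. Then for every $q>2$,*
$$\sup_k\ \|p_k1_{|x|>1}\|_{L^q(\mu)}\int_B|p_k|\,d\mu=\infty .$$

*Proof.* Write $xp_k=a_{k+1}p_{k+1}+b_kp_k+a_kp_{k-1}$ with $a_k>0$. Put
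$$m_k=1+\|p_k1_{|x|>1}\|_{L^q(\mu)},\qquad \ell_k=\int_B|p_k|\,d\mu\le\mu(\mathbb R)^{1/2}.$$
Suppose that $m_k\ell_k\le C$ for all $k$. Hölder's inequality, with $1/s=1/2-1/q$, gives
$$\|(1+x^2)p_k\|_{L^2(\mu)}^2\le4+\|(1+x^2)^2\|_{L^s(\mu)}\,m_k\le Cm_k .\tag{5.1}$$

We next use a Wronskian argument of a kind familiar in spectral theory (cf. [10]). Let $\tilde p_j(x)=\mathrm{p.v.}\int p_j(y)(x-y)^{-1}\mu(dy)$. Integrating the Christoffel–Darboux formula in one variable gives
$$1=a_k(p_k\tilde p_{k-1}-p_{k-1}\tilde p_k)\quad\text{Lebesgue-a.e.},\qquad k\ge1 .$$
The measures $p_j\mu$ have bounded total variation. The weak type inequality for the Hilbert transform of a measure [14] therefore gives $|\{|\tilde p_j|>u\}|\le C/u$, uniformly in $j$.

Choose $B_0\subset B$, of finite positive Lebesgue measure, on which the density of $\mu$ is bounded below. For a large fixed $u$, both $|\tilde p_k|$ and $|\tilde p_{k-1}|$ are at most $u$ on at least half of $B_0$. Integrating the identity over that half gives $a_k(\ell_k+\ell_{k-1})\ge c$.

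In particular, $a_k$ is bounded away from $0$. Choose $j\in\{k-1,k\}$ with $a_k\ell_j\ge c/2$. By (5.1),
$$m_j\le C/\ell_j\le Ca_k\le C\|xp_j\|_{L^2(\mu)}\le Cm_j^{1/2}.$$
So $m_j\le C$. By (5.1) again, $a_k$ and $|b_j|$ are bounded, and so is
$$a_k|b_{k-1}+b_k|=\Big|\int x^2p_kp_{k-1}\,d\mu\Big|\le\|x^2p_j\|_{L^2(\mu)} .$$
Hence all the recurrence coefficients are bounded. This forces $\mu$ to have bounded support, a contradiction. $\square$

In particular, $\|p_k\|_{L^q(\mu)}\|p_k\|_{L^{q/(q-1)}(\mu)}$ is unbounded. So for such a measure $(p_k)$ is not a Schauder basis of $L^q(\mu)$ for any $q\in(1,\infty)\setminus\{2\}$.

**Theorem 5.1.** *Let $n=1$ and let Assumption 2.1 hold. Suppose that $\nu$ has unbounded support and a nonzero absolutely continuous part. Then there is $f\in C_c(\mathbb R\setminus\{0\})$ such that $F=I((f,0))$ satisfies $\sup_N\|F_N\|_q=\infty$ for every $q>2$.*

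*Proof.* Let $\mu=x^2\nu+\Sigma\delta_0$. The polynomials $xp_k$ are orthonormal in $\mathcal H$. Choose a bounded open interval $B$, at positive distance from $0$, that is charged by the absolutely continuous part of $\nu$. The map $f\mapsto Q_{k+1}(f,0)$ from $C_0(B)$ to $L^q(\nu)$ has norm
$$\|xp_k\|_{L^q(\nu)}\int_B|xp_k|\,d\nu\ \ge\ c\,\|p_k1_{|x|>1}\|_{L^q(\mu)}\int_B|p_k|\,d\mu .$$
These norms are unbounded by Lemma 5.1. By the Banach–Steinhaus theorem, a residual set of $f\in C_0(B)$ has $\sup_N\|Q_N(f,0)\|_{q,\nu}=\infty$ for all $q=2+1/i$, $i\ge1$. Lemma 2.1 and the monotonicity of $\|\cdot\|_q$ in $q$ finish the proof. $\square$

**Theorem 5.2.** *There is a compound Poisson process with the following properties. Its Lévy measure has no atoms, has unbounded support and has all exponential moments. For every $q\in[2,\infty)$ and every $F\in L^q(\mathcal F_T)$, $F_N\to F$ in $L^q$.*

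The measure is singular, by Theorem 5.1. The construction imitates Paley's treatment of Walsh series [23].

**Proof.** *Step 1. Paley operators.* On a finite set with positive weights, consider operators of the form
$$U=u\Big(\sum_{i=0}^kv_i(E_i-E_{i-1})\Big)u .$$
Here $u$ is multiplication by a function with values $\pm1$, and $E_{-1}=0$. The $E_0,\dots,E_k=\mathrm{Id}$ are the conditional expectations of a filtration, and $(v_i)$ is predictable with values in $\{0,1\}$. We call these *Paley operators*. By Burkholder's theorem [4], their $L^q$ norms are bounded by a constant depending only on $q$.

The identity is a Paley operator. If $U$ is one, so is $U\oplus0$ on the set with one point added. On the product with $\{\pm1\}$, let $r$ be the new coordinate and $E$ the average over it. Then
$$U\otimes E\qquad\text{and}\qquad \mathrm{Id}\otimes E+U\otimes(\mathrm{Id}-E)=r\big[U\otimes E+\mathrm{Id}\otimes(\mathrm{Id}-E)\big]r\tag{5.2}$$
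are Paley operators. Indeed, append one step to the filtration, with multiplier $0$ in the first case and $1$ in the second. None of these three maps increases the $L^q$ distance between two operators.

*Step 2. Two operations.* Take a measure with $d$ atoms $x_1,\dots,x_d>0$ and projections $S_N$. Note that $S_N=\mathrm{Id}$ for $N\ge d$.

(A) Add an atom of mass $\varepsilon$ at a new positive point. For $N>d$ the new projection is the identity. For $N\le d$ the Gram matrix of $x,\dots,x^N$ changes by $O(\varepsilon)$. So the new projection differs from $S_N\oplus0$ by an operator of norm $O(\varepsilon^{1/q})$ on $L^q$, $q\ge2$.

(B) Put $W(x)=\prod_i(x-x_i)$. Replace each $x_i$ by the two points $x_i\pm\varepsilon/W'(x_i)$, each with half its mass. Identify the new set with the product of the old one and $\{\pm1\}$. As $\varepsilon\to0$,
$$x^k\to x^k\otimes1,\qquad\varepsilon^{-1}Wx^k\to x^k\otimes r .$$
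For $1\le k\le d$ these $2d$ limits are linearly independent. Hence the new projection tends to $S_N\otimes E$ if $N\le d$, and to $\mathrm{Id}\otimes E+S_{N-d}\otimes(\mathrm{Id}-E)$ if $N>d$. These limits have the form (5.2).

*Step 3. The measure.* Start from $\delta_1$. At stage $j\ge1$, apply (A) at the point $3j$ with mass at most $e^{-j^2}$, and then apply (B). Take the parameters so small that two conditions hold:

- each new error in Step 2 has norm at most $2^{-j}$ on $L^q$ for the integers $2\le q\le j$;
- atoms move by at most $4^{-j}\min(1,\Delta_j)$, where $\Delta_j$ is the smallest gap between atoms that has occurred before this splitting.

Call the resulting measures $\nu_j$. By induction, each projection of $\nu_j$ is a Paley operator plus an error. The norm of the error is at most the sum of the errors made at the first $j$ stages. For a fixed integer $q\ge2$, the finitely many stages with $j<q$ contribute a finite amount. So the $L^q(\nu_j)$ norms of the projections are bounded uniformly in $j$ and $N$.

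The $\nu_j$ converge to a finite measure $\nu$ on $[2/3,\infty)$, against all continuous functions of polynomial growth. This measure has unbounded support and all exponential moments. The descendants of two distinct atoms stay a positive distance apart, and masses are halved at each stage. Hence $\nu$ has no atoms.

For fixed $N$, the Gram matrices of $\nu_j$ converge to the nonsingular Gram matrix of $\nu$. Passing to the limit for $f\in C_c$, and then using density, we get
$$\|S_Nf\|_{L^q(\nu)}\le C_q\|f\|_{L^q(\nu)}\qquad(q=2,3,\dots).$$

*Step 4. Convergence.* Since $S_N$ is a contraction on $\mathcal H$, Lemma 2.1 gives $\|F_N\|_q\le C_q\|F\|_q$ for integers $q\ge2$. Interpolation extends this to all $q\ge2$. For bounded $F$, convergence in $L^2$ and boundedness in $L^{q+1}$ imply convergence in $L^q$. Bounded variables are dense in $L^q$, so the proof is complete. $\square$

## 6. Conclusions

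Under the tail estimates of Assumption 3.1, a Teugels series can be bounded in $L^q$, $q>2$, only if its jump integrand is entire. Higher moments of a system driven by Teugels martingales therefore cannot in general be estimated through its truncations. For exponential tails on $\mathbb R^n$, the bounded continuous payoffs whose series converge beyond $L^2$ are exactly the band-limited ones, and for symmetric tails the critical exponent is $\pi/\arctan(\sinh\pi R)$.

We have not settled the endpoint $q=q^*$, the value of the critical exponent for asymmetric tails, or the analogue of Theorem 5.1 in several dimensions.
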